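# Noise-Adaptive Sample Complexity for Incremental Autonomous Exploration in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incremental autonomous exploration. An agent without rewards must find all states that are incrementally controllable within $L$ steps and learn an $\epsilon$-optimal policy to reach each of them. The worst-case cost is known to be at least of order $L^3S_LA/\epsilon^2$, where $S_L$ counts these states and $A$ is the number of actions. We show that this cost is incurred only in noisy environments. For $\epsilon\le1$, our algorithm RiSE has sample complexity

$$\widetilde O\Big(\frac{L\sigma^2Z}{\epsilon^2}+\frac{L^2S_{L+\epsilon}A}{\epsilon}\Big),$$

where $Z\le S_{L+\epsilon}A$ counts the state-action pairs with a random outcome, and $\sigma^2=O(L^2)$ measures the variance of the travel times of near-optimal policies. The algorithm knows neither quantity, and the state space may be countably infinite. The bound has no branching factor and no term quadratic in the number of states. It improves on the worst-case rate by a factor of up to $L/\epsilon$. We prove a lower bound that matches both terms, up to logarithmic factors, at every noise level.

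## 1 Introduction

An agent that receives no reward can prepare for future tasks by learning which states it can reach and how to reach them. Lim and Auer [1] formalized this as *autonomous exploration* (AX). The agent starts at a state $s_0$, can reset to it, and must gradually master all states that it can reach within $L$ expected steps through states it has already mastered.

Tarbouriech et al. [2] required the learned policies to be $\epsilon$-optimal. Their algorithm DisCo needs $\widetilde O(L^5\Gamma S_{L+\epsilon}A/\epsilon^2+L^3S_{L+\epsilon}^2A/\epsilon)$ steps, where $\Gamma$ is the branching factor. Cai et al. [3] obtained the leading term $L^3S_{2L}A/\epsilon^2$ and the lower bound $\Omega(L^3S_LA/\epsilon^2)$. Chen et al. [4] observed that $S_{2L}$ can be exponentially larger than $S_{L+\epsilon}$. They obtained the leading term $L^3\Gamma S_{L+\epsilon}A/\epsilon^2$, and removed $\Gamma$ under an identifiability assumption. (We convert all bounds to an absolute error $\epsilon$.)

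These rates reflect the noisiest environments, whereas in many navigation problems most actions are reliable. Adaptation to low variance is well understood for regret minimization with a known state space and a single reward [5, 6, 7]. In AX, the set of usable states is itself estimated from the data, and every discovery changes the value functions to be estimated. Our main contributions are:

- We introduce two measures of the noise of an AX problem, $\sigma^2$ and $Z$.
- We design RiSE (Risk-Sensitive Exploration), which meets the objective of [2] in $\widetilde O(L\sigma^2Z/\epsilon^2+L^2S_{L+\epsilon}A/\epsilon)$ steps. The $\epsilon^{-2}$ term depends on the size of the problem only through the number of noisy pairs.
- We prove that both terms are necessary for every $\sigma$ and $Z$. In particular, on deterministic environments the optimal rate for a learner that is not told they are deterministic is $\widetilde\Theta(L^2S_{L+\epsilon}A/\epsilon)$.

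## 2 Incremental Exploration and Its Noise

### 2.1 Incrementally Controllable States

We consider a reward-free MDP with a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, an initial state $s_0$, and unknown next-state distributions $p_{sa}$. For a distribution $q$ we write $qf=\sum_yq(y)f(y)$.

**Assumption 1.** An action RESET leads from every state to $s_0$.

The letter $\mathcal X$ denotes a finite set of states containing $s_0$. A *pair of $\mathcal X$* is $(s,a)$ with $s\in\mathcal X$ and $a\neq\text{RESET}$. Let $\mathcal A_{\mathcal X}(s)=\mathcal A$ for $s\in\mathcal X$, and $\mathcal A_{\mathcal X}(s)=\{\text{RESET}\}$ otherwise. Let $\Pi(\mathcal X)$ be the set of deterministic stationary policies with $\pi(s)\in\mathcal A_{\mathcal X}(s)$ for all $s$.

Let $\tau_\pi(s\to g)$ be the time $\pi$ takes to reach $g$ from $s$, let $v_\pi(s\to g)$ be its mean, and let $V^\star_{\mathcal X}(s\to g)=\min_{\pi\in\Pi(\mathcal X)}v_\pi(s\to g)$. If $V^\star_{\mathcal X}(s_0\to g)$ is finite, then $V^\star_{\mathcal X}(\cdot\to g)$ solves the Bellman equation and one policy attains it at all states [8]. By Asm. 1 it is at most $1+V^\star_{\mathcal X}(s_0\to g)$ everywhere.

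**Definition 1.** Start from $\mathcal X=\{s_0\}$ and repeatedly add a state $g$ with $V^\star_{\mathcal X}(s_0\to g)\le\ell$. The final set $\mathcal S_\ell^\to$ is the set of *incrementally $\ell$-controllable states*, and $S_\ell=|\mathcal S_\ell^\to|$.

This set is finite, does not depend on the order of the additions, and equals the set defined through partial orders in [1, 2]; see [1, Prop. 6] and [4, Lem. 1].

### 2.2 The AX Objective

Fix $L\ge1$, $\epsilon\in(0,L]$ and $\delta\in(0,1)$. From now on $S=S_{L+\epsilon}$ and $B=L+\epsilon+1$.

**Definition 2** (AX$^\star$, [2])**.** With probability at least $1-\delta$, the learner must stop and return a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies $(\pi_g)_{g\in\mathcal K}$ with $v_{\pi_g}(s_0\to g)\le V^\star_{\mathcal S_L^\to}(s_0\to g)+\epsilon$. Its sample complexity is the number of steps it takes.

### 2.3 Two Measures of Noise

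**Definition 3.** Let $Z$ be the number of pairs of $\mathcal S^\to_{L+\epsilon}$ for which $p_{sa}$ is not a point mass. Call $(\mathcal X,g,\pi)$ *relevant* if $\mathcal X\subseteq\mathcal S^\to_{L+\epsilon}$, $\pi\in\Pi(\mathcal X)$ and $\sup_sv_\pi(s\to g)\le2B$. Its gap is $\Delta=v_\pi(s_0\to g)-\min\{V^\star_{\mathcal X}(s_0\to g),L+\epsilon\}\ge0$. Set

$$\sigma^2=\sup_{\text{relevant }(\mathcal X,g,\pi)}\ \frac{\operatorname{Var}(\tau_\pi(s_0\to g))}{1+\Delta/\epsilon}.$$

This is a gap-discounted analogue of the maximum policy-value variance of [6]. For a relevant triple and any start, $\mathbb E\tau^2\le2\,\mathbb E\sum_{t<\tau}v_\pi(s_t\to g)\le8B^2$. Hence $\sigma^2\le8B^2$ always.

It can be much smaller. If $Z=0$, then $\sigma=0$. Suppose instead that each action either moves to its intended successor, with probability at least $1/2$, or leaves the agent in place. A travel time is then a sum of independent geometric variables, each with variance at most its mean, so $\sigma^2\le2B$.

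## 3 The RiSE Algorithm

RiSE brackets each travel time between a risk-seeking and a risk-averse value of the empirical model. Low noise lets it use a larger risk parameter, which needs fewer samples. Exponential utilities for MDPs go back to [9], and [10] uses risk seeking for exploration.

**Risk-sensitive values.** Let $\mathsf M_\theta(q,f)=\theta^{-1}\log qe^{\theta f}$ and $\mathsf M_0(q,f)=qf$. A *kernel* $q$ assigns a distribution $q_{sa}$ to each pair and sends RESET to $s_0$. Given $(\mathcal X,g)$, define $\mathcal T^q_\theta f(g)=0$ and

$$\mathcal T^q_\theta f(s)=\min\Big\{B,\ 1+\min_{a\in\mathcal A_{\mathcal X}(s)}\mathsf M_\theta(q_{sa},f)\Big\}\qquad(s\ne g).$$

Its unique fixed point (Lem. 2) is $U^q_\theta[\mathcal X,g]$. We write $U_\theta$ when $q=p$, and $\widehat U_\theta$ when $q$ is the empirical kernel $\hat p$. For $f$ with values in $[0,1]$, we compare two distributions through

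$$D(q,q';f)=\max_{j\in\{-6,\dots,5\}}\max\big\{0,\ \mathsf M_j(q,f)-\mathsf M_{j+1}(q',f),\ \mathsf M_j(q',f)-\mathsf M_{j+1}(q,f)\big\}.$$

**Trials.** A trial has a budget $T$ and a risk parameter $\beta$. With an absolute constant $\alpha$, it sets

$$\eta=\frac\epsilon{10},\quad\kappa=\frac1{16B},\quad\iota=\alpha\log\frac{TAB}\delta,\quad w_0=2\iota\Big(\frac B\eta+\frac1\kappa\Big),\quad w_1=w_0+\frac{2\iota}{\beta\eta}.$$

Exploration is driven by rewards of the form weight/count, as in [11], with reward $0$ for RESET. Only pairs that have shown two different outcomes get the larger weight $w_1$. Below, "clip" is projection on $[0,1]$, and $J$ is an odd integer in $[\iota,\iota+2]$.

**Algorithm 1: RiSE.** For $T=2,4,8,\dots$ and $\beta=2^{-i}/(100B)$ with $i=0,\dots,\log_2T$, run the following trial from scratch. Abandon it once it has used $T$ steps.

1. *Discovery.* Let $\mathcal V$ be the output of DISCOVER.
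2. *Sample collection.* Run SWEEP number $0$ on $\mathcal V$, with weight $4w_0$ on all pairs. *Mark* the pairs that showed two different outcomes in it. Run sweeps $1,\dots,2J$ with weight $4w_1$ on marked pairs and $0$ on the others. Sweep $i$ returns a function $W^i$ and counts $N^i$.
3. *Model.* Let $\mathcal Y=\{s\in\mathcal V:W^i(s)<1\text{ for }i=0,\dots,J\}$. For an unmarked pair of $\mathcal Y$, let $n=N^0$ and let $\hat p_{sa}$ be the point mass observed in sweep $0$. For a marked pair, let $n$ be the median of $N^1,\dots,N^J$, and let $\hat p_{sa}$ be the empirical law of its first $n$ outcomes in sweeps $J+1,\dots,2J$. Abandon the trial if there are too few outcomes.
4. *Policy consolidation.* For a family of values $U$, let $\mathrm{Cl}(U,\ell)$ be obtained from $\mathcal X=\{s_0\}$ by repeatedly adding $g\in\mathcal Y$ with $U[\mathcal X,g](s_0)\le\ell$. Set $\mathcal K=\mathrm{Cl}(\widehat U_{-3\beta},L+2\eta)$ and $\mathcal K'=\mathrm{Cl}(\widehat U_{3\beta},L+8\eta)$. Test whether
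$$\mathcal K\subseteq\mathcal K'\quad\text{and}\quad\widehat U_{3\beta}[\mathcal Y,g](s_0)\le\widehat U_{-3\beta}[\mathcal Y,g](s_0)+6\eta\ \text{ for all }g\in\mathcal K.\tag{1}$$
If so, stop and return $\mathcal K$ with the greedy policies $\pi_g$ of $\widehat U_{3\beta}[\mathcal Y,g]$.

**Algorithm 2: DISCOVER.** Start with $\mathcal V=\{s_0\}$. For each pair of $\mathcal V$, maintain:

- The largest power of two $n$ not exceeding its number of visits ($n=0$ if it is unvisited), and the empirical law $\hat p_{sa}$ of its first $n$ outcomes.
- The reward $r=w/\max\{n,1\}$, where $w=w_0$ if these outcomes coincide and $w=w_1$ otherwise.
- A function $h_{sa}$, constant outside $\mathcal V$, which is $0$ initially and is set to $0$ whenever $n$ changes.

The *summary model* is $\tilde p_{sa}\propto\mu e^{h_{sa}}$. Here $\mu$ gives mass $1$ to each state of $\mathcal V$, and mass $T+2-|\mathcal V|$ to the outside of $\mathcal V$, viewed as one point. Define

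$$\mathcal BW(s)=\operatorname{clip}\max_{a\in\mathcal A_{\mathcal V}(s)}\big[r(s,a)-2\kappa+\mathsf M_2(\tilde p_{sa},W)\big].$$

Repeat the following. Iterate $\mathcal B$ from $0$ until the first iterate $W$ with $\mathcal BW\le W+\kappa$, then apply the first rule that fits.

- *Tilt.* If a visited pair has $D(\hat p_{sa},\tilde p_{sa};W)>\kappa$, add $\psi(W)$ to $h_{sa}$. Here $\psi$ maximizes $\hat p_{sa}\psi(W)-\log\tilde p_{sa}e^{\psi(W)}$ over the finite family $\Psi$ of Lem. 1.
- *Move.* If $W(s_0)\ge1/4$, take an action attaining the maximum in $\mathcal BW$ at the current state.
- *Expand.* Let $\mathcal V^\circ=\{s\in\mathcal V:W(s)<3/4\}$. If some $g\notin\mathcal V^\circ$ has $\widehat U_{-3\beta}[\mathcal V^\circ,g](s_0)\le L+2\eta$, add it to $\mathcal V$. Otherwise return $\mathcal V^\circ$.

**Algorithm 3: SWEEP on $\mathcal V$ with weights $w$.** Reset to $s_0$. For each pair of $\mathcal V$, let $N$ count its visits in this sweep, let $r=w/\max\{N,1\}$, and initialize $Q=1$. At all times let

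$$W(s)=\operatorname{clip}\max_{a\in\mathcal A_{\mathcal V}(s)}\big[r(s,a)-2\kappa+Q(s,a)\big],$$

where $Q(s,\text{RESET})=W(s_0)$ and RESET is omitted from the maximum at $s_0$. While $W(s_0)\ge1/2$, take a maximizing action.

The visits to each pair are split into consecutive batches of size $b=\lceil\iota/\kappa\rceil$. Just before the first visit of a batch, store the current $W$ as $W'$. When the batch ends, with empirical law $\hat q$, set $Q\leftarrow\min\{Q,\mathsf M_3(\hat q,W')+\kappa/2\}$. Finally return $W$ and $N$.

**Computational Complexity.** Only observed states enter the computations. The iteration of $\mathcal B$ ends within $1+(|\mathcal V|+1)/\kappa$ rounds, and each $\widehat U_\theta$ solves a linear program in the variables $e^{\theta\widehat U_\theta(s)}$.

## 4 Sample Complexity Analysis of RiSE

**Theorem 1.** *There is an absolute constant $\alpha$ such that the following holds for every MDP satisfying Asm. 1 and all $L\ge1$, $\epsilon\in(0,L]$, $\delta\in(0,1)$. With probability at least $1-\delta$, RiSE stops after $O(H\log^5(H/\delta))$ steps, where*

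$$H=\frac{L\sigma^2Z}{\epsilon^2}+\frac{L^2S_{L+\epsilon}A}{\min\{\epsilon,1\}}.$$

*Its output satisfies $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{L+\epsilon}$ and*

$$v_{\pi_g}(s_0\to g)\le\min\{V^\star_{\mathcal S_L^\to}(s_0\to g),L\}+\epsilon\qquad\text{for all }g\in\mathcal K.$$

### 4.1 Proof Sketch of Theorem 1

The full proof is in App. A–C.

**From Coverage to Accuracy.** Both exploration routines produce a bounded function certifying that no policy can collect much reward of the form weight/count. Given this certificate, empirical and true values agree within $2\eta$ after a shift of $3\beta$ in the risk parameter (Lem. 5). The shift costs only $O(\beta\sigma^2)$ (Lem. 4). So $1/\beta$ of order $L+\sigma^2/\epsilon$ suffices.

**Discovery.** The exploration potential $W$ depends on the data, and uniform concentration over all potentials would cost a factor $S$. We compute $W$ only from a summary model, updated by multiplicative weights as in [12]. A list of $\widetilde O(LSA)$ updates then determines every potential used. We take a union bound over these lists, as in description-length arguments for adaptive data analysis [13]. Like the profile argument of [14], it is applied to the *sum* of the errors of all pairs, so its cost is paid once.

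**Policy Consolidation.** Once the state set is fixed, a variant of delayed Q-learning [15] certifies coverage in the true MDP. Independent repetitions supply fresh samples, which play the same role as in [3, 16]. The returned policies are analyzed with the absorbing-state technique of [17].

### 4.2 Comparison with Earlier Algorithms

The table omits logarithmic factors and takes $\epsilon\le1$, as in [2].

| Algorithm | Environment | Sample complexity |
|---|---|---|
| DisCo [2] | any finite | $L^5\Gamma SA/\epsilon^2+L^3S^2A/\epsilon$ |
| VALAE [3] | any finite | $L^3S_{2L}A/\epsilon^2$ + terms in $S_{2L}^2$ |
| LAE [4] | any | $L^3\Gamma SA/\epsilon^2$ + terms in $S^2$ |
| LAE [4] | identifiable | $L^3SA/\epsilon^2$ + terms in $S^2$ |
| RiSE | any | $L^3Z/\epsilon^2+L^2SA/\epsilon$ |
| RiSE | actions fail in place (Sect. 2.3) | $L^2SA/\epsilon^2$ |
| RiSE | deterministic | $L^2SA/\epsilon$ |

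Since $Z\le SA$, RiSE never needs more than $\widetilde O(L^3SA/\epsilon^2)$ steps in this range. It needs polynomially fewer when the noise is small or confined to few pairs. DisCo's allocation also shrinks on deterministic MDPs, but its second term remains, and it exceeds our bound by a factor $LS$. LAE additionally offers a multiplicative guarantee, and DisCo supports cost-sensitive planning. We do not address these two extensions.

RiSE can also avoid paying for all of $\mathcal S^\to_{L+\epsilon}$. Write $H(\epsilon')$ for the value of $H$ at accuracy $\epsilon'$.

**Corollary 1.** *A variant of RiSE has the guarantees of Thm. 1 with sample complexity $\widetilde O(\min_{k\ge0}H(2^{-k}\epsilon))$. In particular, if $S_{L+\gamma}=S_L$ for some unknown $0<\gamma\le\epsilon\le1$, it needs $\widetilde O(L^3S_LA/\gamma^2)$ steps, however large $S_{L+\epsilon}$ is.*

### 4.3 A Matching Lower Bound

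**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L\ge32$, $\epsilon\le1$, $\delta\le1/16$, $A\ge3$, $L\le\bar S\le2^{L/4}$, $2\le\bar Z\le\bar SA$ and $0\le\bar\sigma\le L$. There is an MDP $M$ with at most $\bar S$ states, all in $\mathcal S_L^\to$, and with $Z\le\bar Z$ and $\sigma\le\bar\sigma$, for which the following holds. If an algorithm meets AX$^\star$ on all MDPs with at most $\bar S$ states, and stops on $M$ within $T$ steps with probability at least $1-\delta$, then*

$$T\ge c\Big(\frac{L\bar\sigma^2\bar Z}{\epsilon^2}+\frac{L^2\bar SA}{\epsilon}\Big)\log\frac1\delta.$$

The proof is in App. D. The second term is the cost of ruling out rare shortcuts, and it is incurred on a deterministic MDP.

## 5 Conclusion and Extensions

For $\epsilon\le1$, Thms. 1 and 2 determine the sample complexity of AX$^\star$ at every noise level, up to logarithmic factors and within the parameter range of Thm. 2. We have not optimized the constants, which are large.

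**Future work.** **1)** The quantity $\sigma^2$ is a maximum over goals, so a single noisy near-optimal route can make it of order $L^2$. A bound with one variance per pair would be sharper. **2)** We do not claim that the term $L^2SA$ is optimal when $\epsilon>1$.

# Appendix

Throughout, $C$ and $c$ are positive absolute constants that do not depend on $\alpha$. Value functions and potentials take finitely many values. We use $\beta B\le1/100$ and $\eta\le B/20$.

## A Risk-Sensitive Planning

### A.1 Entropic Means

We use three properties.

- **(M1)** $\mathsf M_\theta(q,f)$ is nondecreasing in $\theta$ and in $f$, and commutes with adding a constant to $f$. For $\gamma>0$, $\mathsf M_\theta(q,\gamma f)=\gamma\mathsf M_{\gamma\theta}(q,f)$.
- **(M2)** For $\theta\ge0$ it is convex in $f$.
- **(M3)** If $\theta<\theta'$, $\lambda>0$ and $\lambda(\theta'-\theta)\ge\theta\theta'$, then $\mathsf M_\theta(q,f+h)\le\mathsf M_{\theta'}(q,f)+\mathsf M_\lambda(q,h)$.

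For $\theta>0$, (M3) is Hölder's inequality. For $\theta\le0\le\theta'$, it follows from Jensen's inequality. For $\theta'<0$, apply the first case to $-f=(-f-h)+h$ with parameters $-\theta'<-\theta$.

**Lemma 1.** *There are a fixed finite family $\Psi$ of functions $[0,1]\to\mathbb R$ and an absolute constant $c_0>0$ such that, for all $q,q'$ and all $f$ with values in $[0,1]$:*

*(a) Some $\psi\in\Psi$ satisfies $q'\psi(f)-\log qe^{\psi(f)}\ge c_0D(q,q';f)$.*

*(b) If $\hat q$ is the empirical law of $n$ independent draws from $q$, then $\mathbb E\,e^{c_0nD(q,\hat q;f)}\le|\Psi|$.*

*(c) $D(q,q';f)\le e^{12}\|f\|_\infty\mathrm{TV}(q,q')$.*

*Proof.* Let $R=e^6$, $\phi_0(x)=x$, and $\phi_j(x)=e^{jx}/j$ for $1\le|j|\le6$. Each $\phi_j$ is $R$-Lipschitz on $[0,1]$. Since $e^{jf}\ge1/R$,

$$|\mathsf M_j(q,f)-\mathsf M_j(q',f)|\le R\,|(q'-q)\phi_j(f)|.$$

With (M1), this gives (c).

Let $v=\operatorname{Var}_q(f)$ and $\Lambda(\theta)=\log qe^{\theta f}$. For $|\theta|\le6$, $\Lambda''(\theta)$ is the variance of $f$ under a law with density at least $1/R$ with respect to $q$, so $\Lambda''(\theta)\ge v/R$. From $\mathsf M_\theta(q,f)=\int_0^1\Lambda'(u\theta)\,du$ we get $\mathsf M_{j+1}(q,f)-\mathsf M_j(q,f)\ge v/(2R)$. Hence, if $D>0$, some $j$ satisfies

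$$D\le R\,|(q'-q)\phi_j(f)|-v/(2R).$$

Let $\nu=1/(2R^4)$, and let $\Psi$ consist of $0$ and all $\pm\nu\phi_j$. The range of $\psi=\pm\nu\phi_j$ has length at most $1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ thus gives $\log qe^{\psi(f)}\le q\psi(f)+\nu^2R^2v$. With the right sign,

$$q'\psi(f)-\log qe^{\psi(f)}\ge\nu|(q'-q)\phi_j(f)|-\nu^2R^2v\ge\nu D/R.$$

This is (a) with $c_0=\nu/R$. Part (b) follows because $\exp(n[\hat q\psi(f)-\log qe^{\psi(f)}])$ has mean one for each $\psi$. ∎

### A.2 Capped Values

Iterating $\mathcal T=\mathcal T^q_\theta$ from $0$ gives an increasing sequence. Its limit is a fixed point with values in $[0,B]$, constant outside $\mathcal X\cup\{g\}$.

**Lemma 2.** *If $f\le\mathcal Tf$ and $f'\ge\mathcal Tf'$, then $f\le f'$. The same holds if $\mathcal T$ is modified to take a fixed value at one more state.*

*Proof.* Suppose $d=\max(f-f')>0$. Among the maximizers, choose $s$ with the smallest $f'(s)$. It is neither $g$ nor the modified state, and $f'(s)<f(s)\le B$. So for some $a$,

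$$f'(s)+d=f(s)\le1+\mathsf M_\theta(q_{sa},f)\le1+\mathsf M_\theta(q_{sa},f')+d\le f'(s)+d.$$

Equality forces $f=f'+d$ on the support of $q_{sa}$. Some $y$ in this support has $f'(y)\le\mathsf M_\theta(q_{sa},f')=f'(s)-1$, which contradicts the choice of $s$. ∎

Thus the fixed point is unique, and $U^q_\theta[\mathcal X,g]$ is nonincreasing in $\mathcal X$.

**Lemma 3.** *Let $U=U^q_\theta[\mathcal X,g]$ satisfy $U(s_0)\le L+\epsilon$, and let $\pi\in\Pi(\mathcal X)$ be greedy.*

*(a) $U(s)=1+\mathsf M_\theta(q_{s\pi(s)},U)$ for all $s\ne g$.*

*(b) If $-6\beta\le\theta<0$, the time $\tau$ that $\pi$ takes to reach $g$ under $q$ satisfies $\mathbb E_s\tau\le2B$ and $U(s)=\theta^{-1}\log\mathbb E_se^{\theta\tau}$ for all $s$.*

*Proof.* RESET has value $1+U(s_0)\le B$, so the cap is redundant. This is (a). For (b), let $z=e^{\theta U}$. For $s\neq g$, $q_{s\pi(s)}z=e^{|\theta|}z(s)\ge z(s)+|\theta|/2$. Hence $|\theta|\,\mathbb E_s\tau/2\le1-z(s)\le|\theta|B$. Optional stopping of the bounded martingale $e^{\theta t}z(s_t)$ gives the identity. ∎

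Lem. 2 gives $U_0[\mathcal X,g](s_0)\le V^\star_{\mathcal X}(s_0\to g)$. By Lem. 3(a), equality holds whenever the left side is at most $L+\epsilon$.

### A.3 The Cost of Risk Sensitivity

**Lemma 4.** *Suppose $48\beta\sigma^2\le\eta$. Let $\mathcal X\subseteq\mathcal S^\to_{L+\epsilon}$ and $V=V^\star_{\mathcal X}(s_0\to g)$. Then $U_{-6\beta}[\mathcal X,g](s_0)\ge\min\{V,L+\epsilon\}-\eta$. If $V\le L+\epsilon$, then also $U_{6\beta}[\mathcal X,g](s_0)\le V+\eta$.*

*Proof.* Put $\theta=6\beta$, so that $8\theta\sigma^2\le\eta$. Take a relevant $(\mathcal X,g,\pi)$ with transition matrix $P$. Let $v=v_\pi(\cdot\to g)$, let $u(s)=\operatorname{Var}_s\tau\le8B^2$, and let $x(s)$ be the variance of $v$ under $p_{s\pi(s)}$. The law of total variance gives $u=x+Pu$ off $g$. We first show that

$$\mathbb E_se^{\pm\theta(\tau-v(s))}\le e^{8\theta^2u(s)}.\tag{2}$$

Let $\lambda=4\theta^2$ and $\Sigma=\sum_{t<\tau}x(s_t)$. The variable $\tau-v(s)$ is the sum of the martingale differences $v(s_{t+1})-Pv(s_t)$, which are bounded by $2B\le1/(2\theta)$. So $\mathbb E_s\exp(\pm2\theta(\tau-v(s))-\lambda\Sigma)\le1$. Next, $4\lambda u\le1$ implies

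$$e^{\lambda x}(1+4\lambda Pu)\le(1+2\lambda x)(1+4\lambda Pu)\le1+4\lambda u.$$

Iterating gives $\mathbb E_se^{\lambda\Sigma}\le1+4\lambda u(s)$. The Cauchy–Schwarz inequality now yields (2).

If $V\le L+\epsilon$, the optimal policy is relevant and has gap $0$. The function $F(s)=\theta^{-1}\log\mathbb E_se^{\theta\tau}$ satisfies $F\ge\mathcal T^p_\theta F$. Lem. 2 and (2) give $U_\theta(s_0)\le V+8\theta\sigma^2\le V+\eta$.

For the lower bound we may assume $U_{-\theta}(s_0)\le L+\epsilon$. By Lem. 3 the greedy policy is relevant, with some gap $\Delta$. By Lem. 3(b) and (2),

$$U_{-\theta}(s_0)\ge v(s_0)-8\theta u(s_0)\ge\min\{V,L+\epsilon\}+\Delta-\eta(1+\Delta/\epsilon).$$

Since $\eta\le\epsilon$, the claim follows. ∎

## B Useful Results: Transfer and Drift Lemmas

Let $r\ge0$ be a reward that vanishes on RESET. We say that $W:\mathcal S\to[0,1]$ *covers* $\mathcal X$ under $q$ if

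$$r(s,a)+\mathsf M_1(q_{sa},W)\le W(s)+4\kappa\qquad\text{for all }s\in\mathcal S,\ a\in\mathcal A_{\mathcal X}(s).\tag{3}$$

Then $W$ also covers every subset of $\mathcal X$, and $r\le2$ on the pairs of $\mathcal X$. Also, $W(s_t)-4\kappa t$ is a supermartingale under $q$ and any $\pi\in\Pi(\mathcal X)$. So if $\pi$ reaches $g$ from $s_0$ in at most $\ell$ expected steps under $q$, then

$$W(g)\le W(s_0)+4\kappa\ell.\tag{4}$$

**Lemma 5 (Transfer).** *Let $W$ cover $\mathcal X$ under $q$, and let $\theta\in\{-3\beta,0,3\beta\}$. Let $q'$ be a kernel and $f:\mathcal S\to[0,B]$ a function such that*

$$D(q_{sa},q'_{sa};\beta f)\le\beta\eta\,r(s,a)/2\quad\text{for all pairs of }\mathcal X.\tag{5}$$

*For any goal $g$, with operators taken for $(\mathcal X,g)$:*

*(a) If $f\ge\mathcal T^{q'}_{\theta+3\beta}f$, then $U^q_\theta\le f+2\eta$.*

*(b) If $f\le\mathcal T^{q'}_{\theta-3\beta}f$, then $U^q_\theta\ge f-2\eta$.*

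*(c) If $q=p$ and some $\pi\in\Pi(\mathcal X)$ has $f(s)\ge1+\mathsf M_{3\beta}(q'_{s\pi(s)},f)$ for all $s\ne g$, then $v_\pi(\cdot\to g)\le f+2\eta$.*

*Proof.* We apply (M3) with $\lambda=1/\eta$, which is allowed because $12\beta\eta\le1$. Note that $4\kappa\eta\le1/80$.

For (a), let $\gamma=1+4\kappa\eta$ and $F=\gamma f+\eta W$, so that $f\le F\le f+2\eta$. If $s=g$ or $f(s)=B$, then $F(s)\ge\mathcal T^q_\theta F(s)$. Otherwise choose $a$ with $f(s)\ge1+\mathsf M_{\theta+3\beta}(q'_{sa},f)$, and write $r=r(s,a)$. Using (M3), then (M1) and (3), then (5),

$$\begin{aligned}\mathsf M_\theta(q_{sa},F)&\le\mathsf M_{\theta+\beta}(q_{sa},\gamma f)+\eta\mathsf M_1(q_{sa},W)\\&\le\gamma\mathsf M_{\theta+2\beta}(q_{sa},f)+\eta(W(s)+4\kappa-r)\\&\le\gamma(f(s)-1+\eta r/2)+\eta(W(s)+4\kappa-r)\le F(s)-1.\end{aligned}$$

So $F\ge\mathcal T^q_\theta F$, and Lem. 2 applies.

For (c), the same display with $\theta=0$ and $a=\pi(s)$ gives $F(s)\ge1+p_{s\pi(s)}F$ off $g$. Since $F\ge0$, this implies $v_\pi\le F$.

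For (b), let $\gamma=1-4\kappa\eta$ and $F=\gamma f-\eta W\ge f-2\eta$. Then $F\le B$ and $F(g)\le0$. For $s\ne g$ and every allowed $a$,

$$\begin{aligned}\mathsf M_\theta(q_{sa},F)&\ge\mathsf M_{\theta-\beta}(q_{sa},\gamma f)-\eta\mathsf M_1(q_{sa},W)\\&\ge\gamma\mathsf M_{\theta-2\beta}(q_{sa},f)-\eta(W(s)+4\kappa-r)\\&\ge\gamma(f(s)-1-\eta r/2)-\eta(W(s)+4\kappa-r)\ge F(s)-1.\end{aligned}$$

So $F\le\mathcal T^q_\theta F$, and Lem. 2 applies again. ∎

**Lemma 6 (Drift).** *Let $W_t:\mathcal S\to[0,1]$ be determined before the outcome of step $t$. Put $x_t=\big(W_t(s_t)+\kappa-\mathsf M_4(p_{s_ta_t},W_t)\big)_+$. With probability at least $1-e^{-\iota}$, for all $m$,*

$$\kappa m\le C\Big(\iota+\sum_{t\le m}x_t+\sum_{t<m}\big|W_{t+1}(s_{t+1})-W_t(s_{t+1})\big|\Big).$$

*Proof.* Let $Y_t=2e^4-e^{4W_t}\in[e^4,2e^4]$. We have

$$p_{s_ta_t}e^{4W_t}\ge e^{4W_t(s_t)}(1+4\kappa-4x_t)\ge e^{4W_t(s_t)}+4\kappa-4e^4x_t.$$

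Therefore $p_{s_ta_t}Y_t\le Y_t(s_t)\exp(4x_t-2e^{-4}\kappa)$, and

$$\prod_{t\le m}\frac{Y_t(s_{t+1})}{Y_t(s_t)}\,e^{2e^{-4}\kappa-4x_t}$$

is a nonnegative supermartingale. By Ville's inequality it stays below $e^\iota$ with the stated probability. Take logarithms and use

$$\sum_{t\le m}\log\frac{Y_t(s_t)}{Y_t(s_{t+1})}\le\log2+\sum_{t<m}\log\frac{Y_{t+1}(s_{t+1})}{Y_t(s_{t+1})}.$$

Since $\log Y$ is $4$-Lipschitz in $W$, the claim follows. ∎

## C Proof of Theorem 1 (Sample Complexity Analysis of RiSE)

Fix a trial $(T,\beta)$. Call it *good* if $48\beta\sigma^2\le\eta$ and $T\ge S$. Put $\bar w=SAw_0+Zw_1$. We show that every trial is correct if it returns, and that a good trial with a large enough budget does return.

### C.1 High-Probability Events

For the analysis, we cut each call to DISCOVER or SWEEP after $T$ steps separately, with a cut sweep returning its current counts. The real trial is an initial segment of this execution.

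Outcomes are read from *tapes*, which are independent i.i.d. sequences, one per pair. We use separate tapes for DISCOVER, for each of the sweeps $0,\dots,J$, and for the block of sweeps $J+1,\dots,2J$.

An event is *negligible* if its probability is at most $C(TAB)^Ce^{-c\iota}$. Every union bound below has at most $C\iota(TAB)^C$ terms, except one that we treat explicitly. For $\alpha$ large enough, the excluded events therefore have total probability at most $\delta/(2T^3)$.

**Lemma 7.** *Let $\hat q$ be the empirical law of $n$ given entries of a tape with law $q$. Let $u:\mathcal S\to[0,1]$ be independent of these entries. Outside a negligible event:*

*(a) $D(\hat q,q;u)\le\iota/(2n)$.*

*(b) If the $n$ entries coincide, then $D(\hat q,q;u')\le\|u'\|_\infty\iota/n$ for every $u':\mathcal S\to[0,1]$.*

*Proof.* Part (a) follows from Lem. 1(b) and Markov's inequality. For (b), let $x=e^{-12}\iota/n$. By Lem. 1(c), it suffices that the common value $y$ has $q(y)\ge1-x$. This is trivial if $x\ge1$. Otherwise $n\ge2$, as $\alpha$ is large, and the failure probability is $\sum_{y:q(y)<1-x}q(y)^n\le(1-x)^{n-1}\le e^{-xn/2}$. ∎

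We say that $\hat p$ *fits* $f$ if (5) holds for $\hat p$ and $p$, with $r=w/n$. Since $w_1\ge2\iota/(\beta\eta)$, a pair of weight $w_1$ satisfies (5) whenever $D\le\iota/n$. Since $w_0\ge2\iota B/\eta$, a pair of weight $w_0$ whose outcomes coincide satisfies (5) for all $f$, by Lem. 7(b). Finally, $r\le2$ implies $n\ge\iota/\kappa$.

### C.2 The Discovery Phase

The iterates of $\mathcal B$ increase, so $W\le\mathcal BW\le W+\kappa$.

**Lemma 8.** *At every Expand step, $W$ covers $\mathcal V^\circ$ under $\hat p$. Any state added is new to $\mathcal V$ and has been observed, so $|\mathcal V|\le T+1$. For each pair and each value of $n$, there are at most $\log(T+2)/(c_0\kappa)$ tilts.*

*Proof.* For $s\in\mathcal V^\circ$ we have $\mathcal BW(s)<1$, so $r+\mathsf M_2(\tilde p_{sa},W)\le W(s)+3\kappa$. In particular the pair has been visited. No tilt applies, so $\mathsf M_1(\hat p_{sa},W)\le\mathsf M_2(\tilde p_{sa},W)+\kappa$. For RESET at any state $s$, $W(s_0)-2\kappa\le\mathcal BW(s)\le W(s)+\kappa$. This proves (3).

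By Lem. 3, an added state $g$ is reached under $\hat p$ within $2B$ expected steps, so it has been observed. By (4), $W(g)<1/4+8\kappa B=3/4$. As $g\notin\mathcal V^\circ$, it follows that $g\notin\mathcal V$.

Consider $\Phi=\hat p_{sa}h_{sa}-\log\mu e^{h_{sa}}$. It starts at $-\log(T+2)$. It is never positive, because every atom of $\mu$ has mass at least $1$. Adding a state to $\mathcal V$ does not change it. By Lem. 1(a), each tilt increases it by $\hat p_{sa}\psi(W)-\log\tilde p_{sa}e^{\psi(W)}\ge c_0\kappa$. ∎

**Lemma 9.** *Outside a negligible event, any set returned by DISCOVER contains $\mathcal S_L^\to$.*

*Proof.* List $\mathcal S_L^\to$ as $g_0=s_0,g_1,\dots$ in an order given by Def. 1. Let $\mathcal X_j=\{g_0,\dots,g_{j-1}\}$ and $f_j=U_0[\mathcal X_j,g_j]$, so that $f_j(s_0)\le L$. These functions are deterministic. By Lem. 7, $\hat p$ fits $f_j$ on the visited pairs of $\mathcal X_j$, at all times and for all $j\le T+1$.

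Suppose that at an Expand step $g_j$ is the first state missing from $\mathcal V^\circ$. Then $1\le j\le T+1$, and Lem. 5(a) gives

$$\widehat U_{-3\beta}[\mathcal V^\circ,g_j](s_0)\le\widehat U_{-3\beta}[\mathcal X_j,g_j](s_0)\le L+2\eta.$$

So DISCOVER does not return at this step. ∎

**Lemma 10.** *In a good trial, outside a negligible event, DISCOVER keeps $\mathcal V\subseteq\mathcal S^\to_{L+\epsilon}$ and takes at most $C\iota^3B\bar w$ steps.*

*Proof.* Write $\mathcal X^+=\mathcal S^\to_{L+\epsilon}$.

*Containment.* Suppose $\mathcal V\subseteq\mathcal X^+$ at an Expand step, and let $g\notin\mathcal X^+$. Call $g$ *heavy* if $p_{sa}(g)>\kappa$ for some pair of $\mathcal X^+$, and *light* otherwise.

There are at most $SA/\kappa$ heavy states. So by Lem. 7, $\hat p$ fits all the deterministic functions $f_g=U_{-6\beta}[\mathcal X^+,g]$ with $g$ heavy. Each satisfies $f_g\le\mathcal T^p_{-6\beta}f_g$ for $(\mathcal V^\circ,g)$. Since $V^\star_{\mathcal X^+}(s_0\to g)>L+\epsilon$, Lems. 4 and 5(b) give

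$$\widehat U_{-3\beta}[\mathcal V^\circ,g](s_0)\ge L+\epsilon-3\eta>L+2\eta.$$

For light states, fix a pair of $\mathcal X^+$ and $n\ge\iota/\kappa$, and let $k=\lceil n/(2B)\rceil\ge8\iota$. Then

$$\mathbb P\big(\hat p_{sa}(g)\ge\tfrac1{2B}\big)\le(2eB\,p_{sa}(g))^k\le2eB\,p_{sa}(g)\,2^{1-k}.$$

The sum over all light $g$ is negligible. Hence $\hat p_{sa}(g)<1/(2B)$ on the pairs of $\mathcal V^\circ$. For $f=B\mathbf 1_{\{s\ne g\}}$ and $\theta=3\beta$,

$$\mathsf M_{-\theta}(\hat p_{sa},f)=B-\theta^{-1}\log\big(1+\hat p_{sa}(g)(e^{\theta B}-1)\big)\ge B-1.$$

The same bound holds for RESET. By Lem. 2, $\widehat U_{-3\beta}[\mathcal V^\circ,g](s_0)=B>L+2\eta$. So no state outside $\mathcal X^+$ is ever added.

*Transcripts.* An *update* is one of the following:

- the addition of a state, recorded by the state;
- a change of some $n$, recorded by the pair and its new weight;
- a tilt, recorded by the pair and $\psi$.

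By Lem. 8 there are at most $E=\lceil CSAB\iota^2\rceil$ updates, drawn from an alphabet of size at most $CSA$. The list of updates determines $\mathcal V$, $r$ and $\tilde p$. It therefore determines all the potentials $W^{(0)},\dots,W^{(E)}$ used.

Fix one possible list, so that its potentials are deterministic. For each pair of $\mathcal X^+$, let $\hat p^{\,n}_{sa}$ be the empirical law of the first $n$ tape entries, and put

$$\xi_{sa}=\max_{n\le T,\ k\le E}\ nD(\hat p^{\,n}_{sa},p_{sa};W^{(k)}).$$

These variables are independent across pairs, and $\mathbb Ee^{c_0\xi_{sa}}\le|\Psi|T(E+1)$ by Lem. 1(b). There are at most $(CSA)^E$ lists. Markov's inequality and a union bound show that, with probability at least $1-e^{-\iota}$, every list satisfies

$$c_0\sum_{s,a}\xi_{sa}\le SA\log\big(|\Psi|T(E+1)\big)+E\log(CSA)+\iota\le CE\iota.$$

In particular, this holds for the list that occurs.

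*Number of steps.* At a Move step, the RESET term of $\mathcal BW$ is positive. So $W(s_t)\le r_t-2\kappa+\mathsf M_2(\tilde p_{s_ta_t},W)$, where $r_t=r(s_t,a_t)$. For a visited pair, dropping the subscripts,

$$\mathsf M_2(\tilde p,W)\le\mathsf M_3(\hat p,W)+\kappa\le\mathsf M_4(p,W)+\kappa+\xi_{s_ta_t}/n.$$

So in Lem. 6, $x_t\le r_t+\xi_{s_ta_t}/n$. For a first visit, $x_t\le2\le r_t$, and for RESET, $x_t=0$.

A pair is visited at most $n$ times while its count equals $n\ge1$. At most $Z$ pairs ever get the weight $w_1$. Hence $\sum_tx_t\le C\iota(\bar w+E\iota)$. The potential changes at most $E$ times. Since $\bar w\ge SAB\iota$, Lem. 6 gives the bound. ∎

### C.3 The Sample Collection Phase

We condition on the discovery phase, and $\mathcal V$ now denotes its output.

**Lemma 11.** *Outside a negligible event, a sweep with weights $w$ takes at most $CB(\iota\sum_{s,a}w(s,a)+|\mathcal V|Ab)$ steps. On return, with $\mathcal X=\{s\in\mathcal V:W(s)<1\}$,*

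$$r(s,a)+\mathsf M_2(p_{sa},W)\le W(s)+2\kappa\qquad\text{for all }s\in\mathcal S,\ a\in\mathcal A_{\mathcal X}(s).\tag{6}$$

*If $\mathcal S_L^\to\subseteq\mathcal V$, then $\mathcal S_L^\to\subseteq\mathcal X$.*

*Proof.* Both $r$ and $Q$ are nonincreasing in time, and hence so is $W$. The function stored for a batch is determined before the batch's outcomes are read. So Lem. 7(a) gives $D(\hat q,p_{sa};W')\le\kappa/2$ for all batches, that is,

$$\mathsf M_2(p_{sa},W')\le\mathsf M_3(\hat q,W')+\kappa/2\le\mathsf M_4(p_{sa},W')+\kappa.$$

As $W\le W'$, we always have $Q(s,a)\ge\mathsf M_2(p_{sa},W)$. This proves (6) on the pairs of $\mathcal X$. For RESET, (6) follows from the definition of $W$.

On return $W(s_0)<1/2$, so $s_0\in\mathcal X$. In the notation of Lem. 9, if $\mathcal X_j\subseteq\mathcal X$, then (4) gives $W(g_j)<1/2+4\kappa L<1$. Induction proves the last claim.

It remains to count the steps. Fix a pair. Let $m_j=\mathsf M_4(p_{sa},W')$ for its $j$-th batch, with $m_0=1$, and $m_j=0$ if that batch never starts. During batch $j$, we have $Q\le m_{j-1}+\kappa$ and $\mathsf M_4(p_{sa},W_t)\ge m_{j+1}$.

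While the sweep runs, clipping at $0$ is inactive, so $W_t(s_t)+2\kappa\le r_t+Q(s_t,a_t)$. Hence $x_t\le r_t+m_{j-1}-m_{j+1}$, and $x_t=0$ for RESET. The differences sum to at most $2b$ per pair. The rewards sum to at most $C\iota\sum w$. Finally, $W$ is monotone in time and constant outside $\mathcal V$, so the last sum in Lem. 6 is at most $|\mathcal V|+1$. Lem. 6 gives the bound. ∎

In a good trial, $|\mathcal V|\le S$ and at most $Z$ pairs are marked. So all the sweeps together take at most $C\iota^2B\bar w$ steps.

**Lemma 12.** *Suppose no call is cut. Outside a negligible event, step 3 has enough outcomes and $\mathcal S_L^\to\subseteq\mathcal Y$. Moreover, one function covers $\mathcal Y$ under both $p$ and $\hat p$. The reward is $r=w/n$, with $w=w_1$ on marked pairs and $w=w_0$ on the others.*

*Proof.* Given sweep $0$, the sweeps $1,\dots,2J$ are i.i.d. Fix a marked pair and rank its $2J$ counts, breaking ties at random. If all of the last $J$ counts are below $n$, then the $(J+1)/2$ largest counts all come from the first $J$ sweeps. This has probability at most $2^{-J/2}$, which is negligible. The inclusion $\mathcal S_L^\to\subseteq\mathcal Y$ follows from Lems. 9 and 11.

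By (6), a pair of $\mathcal Y$ was visited in each of the sweeps $0,\dots,J$ in which it had positive weight. So $1\le n\le T$. Let

$$\overline W=\tfrac12W^0+\tfrac1{2J}\sum_{i=1}^JW^i,$$

and average (6) with the same coefficients, using (M2). The averaged reward of an unmarked pair is $2w_0/n$. For a marked pair, at least $J/2$ of these sweeps have $N^i\le n$, so the averaged reward is at least $w_1/n$. Thus (6) holds for $\overline W$ on $\mathcal Y$, with $r=w/n$. In particular $\overline W$ covers $\mathcal Y$ under $p$, and $n\ge\iota/\kappa$.

Condition on sweeps $0,\dots,J$. This fixes $\mathcal Y$, $n$ and $\overline W$, while the tapes used for marked pairs are fresh. Lem. 7(a) for marked pairs and Lem. 7(b) for unmarked pairs give $D(\hat p_{sa},p_{sa};\overline W)\le\iota/n\le\kappa$. Hence $\mathsf M_1(\hat p_{sa},\overline W)\le\mathsf M_2(p_{sa},\overline W)+\kappa$, and $\overline W$ covers $\mathcal Y$ under $\hat p$. ∎

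### C.4 Policy Consolidation

We keep the conditioning on sweeps $0,\dots,J$. By Lem. 7, $\hat p$ fits polynomially many functions that are fixed under this conditioning, outside a negligible event.

**The returned set.** For $\theta=\pm3\beta$ and a fixed $\ell$, we claim that

$$\mathrm{Cl}(U_{\theta+3\beta},\ell)\subseteq\mathrm{Cl}(\widehat U_\theta,\ell+2\eta),\qquad\mathrm{Cl}(\widehat U_\theta,\ell)\subseteq\mathrm{Cl}(U_{\theta-3\beta},\ell+2\eta).$$

For the first inclusion, list the left side in a fixed order of addition. Apply Lem. 5(a) to the fixed value function of each state over its predecessors, and use induction.

For the second, call the right side $\mathcal C$, which is a fixed set. Every $g\in\mathcal Y\setminus\mathcal C$ has $U_{\theta-3\beta}[\mathcal C,g](s_0)>\ell+2\eta$. By Lem. 5(b), $\widehat U_\theta[\mathcal C,g](s_0)>\ell$. By monotonicity in $\mathcal X$, the left side never leaves $\mathcal C$.

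Four applications of the claim give

$$\mathcal S_L^\to=\mathrm{Cl}(U_0,L)\subseteq\mathcal K\subseteq\mathrm{Cl}(U_{-6\beta},L+4\eta),\tag{7}$$

$$\mathrm{Cl}(U_{6\beta},L+6\eta)\subseteq\mathcal K'\subseteq\mathrm{Cl}(U_0,L+\epsilon)\subseteq\mathcal S^\to_{L+\epsilon}.\tag{8}$$

So if (1) holds, then $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{L+\epsilon}$.

**The returned policies.** Fix $g\in\mathcal Y$ and let $f=\widehat U_{3\beta}[\mathcal Y,g]$. This function depends on the fresh samples, so we check separately that $\hat p$ fits it. Only marked pairs $(s,a)$ need an argument. If $s=g$, then $f$ does not depend on the tape of $(s,a)$, and Lem. 7(a) applies.

Otherwise, let $f^u$ be the fixed point of the empirical operator modified to equal $u\in[0,B]$ at $s$. It does not depend on the tape of $(s,a)$. Lem. 2 gives $\|f^u-f^{u'}\|_\infty\le|u-u'|$, and $f=f^u$ for $u=f(s)$. Apply Lem. 7(a) to $\beta f^u$ for all $u$ in a grid of mesh $1/T$. Since $D$ is $2$-Lipschitz in its function argument,

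$$D(\hat p_{sa},p_{sa};\beta f)\le\frac\iota{2n}+\frac{2\beta}T\le\frac\iota n.$$

So $\hat p$ fits $f$.

Suppose that (1) holds and $g\in\mathcal K$. Then $g\in\mathcal K'$, so $f(s_0)\le L+8\eta$. Lem. 3(a) and Lem. 5(c), with the cover under $p$, give $v_{\pi_g}(s_0\to g)\le f(s_0)+2\eta\le L+\epsilon$. Using (1), and then Lem. 5(a) for the fixed function $U_0[\mathcal Y,g]$,

$$v_{\pi_g}(s_0\to g)\le\widehat U_{-3\beta}[\mathcal Y,g](s_0)+8\eta\le U_0[\mathcal Y,g](s_0)+10\eta\le V^\star_{\mathcal S_L^\to}(s_0\to g)+\epsilon.$$

**A good trial passes the test.** Here $\mathcal Y\subseteq\mathcal S^\to_{L+\epsilon}$, so Lem. 4 applies to all subsets of $\mathcal Y$. If $U_{-6\beta}[\mathcal X,g](s_0)\le L+4\eta$, it gives $V^\star_{\mathcal X}(s_0\to g)\le L+5\eta$, and then $U_{6\beta}[\mathcal X,g](s_0)\le L+6\eta$. So the right side of (7) is contained in the left side of (8), and $\mathcal K\subseteq\mathcal K'$.

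For $g\in\mathcal K$, (8) shows that $V=V^\star_{\mathcal Y}(s_0\to g)\le L+\epsilon$. Lems. 4 and 5, applied to the fixed functions $U_{\pm6\beta}[\mathcal Y,g]$, give

$$\widehat U_{3\beta}[\mathcal Y,g](s_0)\le V+3\eta,\qquad\widehat U_{-3\beta}[\mathcal Y,g](s_0)\ge V-3\eta.$$

Hence (1) holds.

### C.5 Putting Everything Together

There are at most $T^2$ trials with budget $T$. So the excluded events of all trials have total probability at most $\sum_T\delta/(2T)\le\delta$. Outside them, any output is correct.

Let $\beta^\star=2^{-i}/(100B)$ be the largest such value with $48\beta^\star\sigma^2\le\eta$. Then $1/\beta^\star\le C(B+\sigma^2/\epsilon)$. Since $B\le3L$ and $Z\le SA$, this choice gives $B\bar w\le C\iota H$. Also $2^i\le CH$, because $\sigma=0$ when $Z=0$.

Suppose $T\ge C\iota^4H$ with $C$ large enough. Then the trial $(T,\beta^\star)$ is on the schedule and is good. By Lems. 10 and 11 it uses fewer than $T$ steps, and by Lem. 12 and App. C.4 it returns. As $A,B\le CH$, the condition on $T$ holds for some $T=O(H\log^4(H/\delta))$. All the trials up to this budget take $O(T\log T)$ steps. This proves Thm. 1. ∎

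### C.6 Proof of Corollary 1

At budget $T$, run the trials for every accuracy $2^{-k}\epsilon$ with $0\le k\le\log_2T$. There are still at most $T^2$ trials per budget, and a correct output for a smaller accuracy is correct for $\epsilon$. Since $H(2^{-k}\epsilon)\ge2^k$, the successful trial of App. C.5 is on the schedule for each $k$. The total cost grows by one logarithmic factor. For the last claim, take $2^{-k}\epsilon\in(\gamma/2,\gamma]$. ∎

## D Proof of Theorem 2 (Lower Bound)

**Construction.** Let $k=\lfloor L/4\rfloor\ge8$, and choose $d$ with $\bar S/8<2^d\le\bar S/4$, so that $d<k$. A corridor of $k$ steps leads from $s_0$ to the root of a binary tree of depth $d$. A second corridor runs $y_k\to\dots\to y_0=g$. Non-reset actions advance deterministically along the corridors, choose a child in the tree, and lead from $g$ to $s_0$.

Each non-reset action at a leaf is an *arm*. Arm $i$ leads to $g$ with probability $\rho_i$ and to $y_k$ otherwise. There are $2k+2^{d+1}\le\bar S$ states and at least $\bar SA/12$ arms. If some arm has $\rho_i=0$, then all states lie in $\mathcal S_L^\to$, since $2k+d+1\le L$. This holds in all the MDPs below.

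Let $M$ have $\rho_i=\rho$ on a set $I$ of arms, and $\rho_i=0$ elsewhere. We use two choices.

- **(A)** $\rho=0$, and $I$ contains all arms. Then $Z=\sigma=0$.
- **(B)** $\rho=\bar\sigma^2/(50L^2)$, and $|I|$ is the smaller of $\bar Z$ and the number of arms minus one. Then $|I|\ge\max\{2,\bar Z/24\}$ and $Z\le\bar Z$.

Each pull of an arm is preceded by $k$ steps in the first corridor. So in case (B), a relevant policy makes at most $2B/k$ pulls in expectation. By the law of total variance, each pull adds at most $\rho(2B)^2$ to the variance of its travel time. Hence $\sigma^2\le8B^3\rho/k\le\bar\sigma^2$.

**Alternatives.** Let $x=2\epsilon/k$, so that $\rho+x\le1/2$. For $i\in I$, let $M_i$ be $M$ with $\rho_i$ raised to $\rho+x$. A policy whose first pull is arm $j$ needs at least $k+d+1+k(1-\rho_j)$ expected steps to reach $g$, and the direct route attains this value. So in $M_i$, every $\epsilon$-optimal policy for $g$ pulls arm $i$ first.

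Let $\mathcal E_i$ be the event that the algorithm stops within $T$ steps without returning a policy for $g$ that pulls $i$ first. Then $\mathbb P_{M_i}(\mathcal E_i)\le\delta$. A returned policy pulls at most one arm first. So $\mathbb P_M(\mathcal E_i)\ge(1-\delta)/2\ge1/3$ for all but at most one $i\in I$.

**Change of measure.** Let $N_i$ count the pulls of arm $i$ in the first $T$ steps, and let $\mathrm{kl}$ be the binary relative entropy. The chain rule and data processing, as in [18, Lem. 1], give for these arms

$$\mathbb E_M[N_i]\,\mathrm{kl}(\rho,\rho+x)\ge\mathrm{kl}\big(\mathbb P_M(\mathcal E_i),\mathbb P_{M_i}(\mathcal E_i)\big)\ge\tfrac13\log\tfrac1\delta-\log2\ge\tfrac1{12}\log\tfrac1\delta.$$

Moreover, $\mathrm{kl}(\rho,\rho+x)\le2x^2/(\rho+x)$ and $T\ge k\sum_iN_i$. Therefore

$$T\ge k\,(|I|-1)\,\frac{\rho+x}{24x^2}\,\log\frac1\delta.$$

In case (A), the right side is at least $cL^2\bar SA\,\epsilon^{-1}\log(1/\delta)$. In case (B), it is at least $cL\bar\sigma^2\bar Z\,\epsilon^{-2}\log(1/\delta)$. Choosing the case with the larger bound proves the theorem. ∎
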